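# Median-Optimal Learning Rate Schedules and Spike-Limited Scaling Laws for a Random Feature Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A large model is usually trained once, yet theories of optimal learning rate (LR) schedules minimize the loss averaged over runs. We ask which schedule is best for the run one is likely to get. We study SGD in the powerlaw model of Bordelon and Mori, with infinitely many Gaussian features, eigenvalues $k^{-b}$, target powers $k^{-a}$, label noise and a fixed batch size.

In the hard phase $a<b$, we find the smallest median final loss, with its leading constant, among deterministic nonnegative schedules of bounded total variation. The optimum is warmup-stable-decay. Its plateau is the stability threshold for the moment of order $2b/(2b-a)$ of the error, whereas minimizing the mean selects the moment of order $2$. For $b>2$ these plateaus differ, and every asymptotically median-optimal schedule has an expected loss that grows exponentially with the horizon $T$.

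The underlying result is a scaling law for annealed runs beyond mean-square stability. For a generic plateau in this range with tail index $\alpha$, and a cooldown of $T^\nu$ steps, the loss exponent is $\min\{(a-1)/b,\ \nu(2-1/b-2/\alpha)\}$. We also extend both results from the median to a range of high quantiles.

## 1 Introduction

Bordelon and Mori [2] posed LR scheduling in a solvable model as an optimal control problem. For hard tasks their solution is warmup-stable-decay (WSD): hold the LR at a ceiling $\eta_{\max}$, then anneal over a vanishing fraction of training. (As in their paper, we say WSD although no warmup is needed.) To leading order, the final loss depends on the schedule only through $\eta_{\max}$.

In their exact control problem this ceiling comes from the stability of the *expected* loss. An expectation can be driven to infinity by runs too rare ever to be seen. If the objective is the median, where does the plateau go?

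One might expect it to rise until individual runs diverge. In general it stops earlier. Above the mean-square threshold a run has loss spikes, from which it appears to recover. Each spike leaves a small error in the slowest modes being learned, and annealing cannot remove that error. The optimal plateau is the LR at which the error left by the largest spike catches up with the bias.

For Gaussian features, infinite width, nonzero label noise and fixed batch size, we prove the following.

- We derive a **scaling law for individual annealed runs** that remains valid where the expected loss is exponentially large. Its exponent depends on the LR through a tail index, and also on the length of the cooldown (Result 1 and Corollary 1).
- We solve the **hard-phase control problem for the median** over deterministic nonnegative schedules of bounded variation. The plateau must be the threshold for the moment of order $2b/(2b-a)$, so it depends on the target as well as on the features (Result 2).
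- We find the **price of confidence**. Allowing a failure probability of order $T^{-\gamma}$ multiplies that moment order by $1+\gamma$, for $0\le\gamma<1-a/b$ (Result 2).
- For $b>2$, we show that the **mean and median objectives are incompatible** (Corollary 2).

### 1.1 Related Works

The easy and hard phases of the schedule problem were identified by Bordelon and Mori [2] and by Li et al. [10], for the expected loss under an LR cap. Wen et al. [16] obtained sharp constants, proved concentration of single runs in the easy phase, and treated the hard phase under a cap. De Sa et al. [6] also study concentration around the mean for powerlaw spectra. We work mainly in a regime where the mean says nothing about a typical run.

In finite dimension, constant-LR SGD is a Kesten recursion [9] with a heavy-tailed stationary law [5, 8]. Meterez et al. [12] discuss the difference between mean-square and Lyapunov stability. These works do not give the loss after annealing. Kesten theory also requires a negative Lyapunov exponent, which is unavailable when the eigenvalues accumulate at zero.

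Several of our tools are adapted from disordered pinning models. Finite-size criteria for fractional moments, and the change of measure in Appendix E, come from Derrida, Giacomin, Lacoin and Toninelli [7]. The idea of turning slack in a parameter into decay throughout the subcritical phase appears in [1, 13]. Those arguments use positivity of the partition function. Products of SGD matrices have no such positivity, so we use martingale inequalities and complex interpolation. Convexity in the LR was used to compare tail indices by Gürbüzbalaban, Şimşekli and Zhu [8].

## 2 Solvable Model and Single-Run Loss Dynamics

### 2.1 Powerlaw Model

We take the model of [2] at infinite width. The features are $\psi=\Lambda^{1/2}g$, where $g$ is a standard Gaussian sequence and $\Lambda=\mathrm{diag}(\lambda_k)$. The labels are $w^*\cdot\psi+\sigma z$, with independent $z\sim\mathcal N(0,1)$ and $\sigma>0$. We assume
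$$\lambda_k=k^{-b},\qquad \lambda_k(w_k^*)^2=k^{-a},\qquad a,b>1 .$$

Online SGD starts from $w_0=0$. It uses a fixed batch size $m$ and deterministic LRs $\eta_0,\dots,\eta_{T-1}\ge0$. The error $u_t=\Lambda^{1/2}(w_t-w^*)\in\ell^2$ obeys
$$u_{t+1}=u_t-\frac{\eta_t}{m}\sum_{\mu=1}^m\Lambda g_{t,\mu}\big(\langle g_{t,\mu},u_t\rangle-\sigma z_{t,\mu}\big).\tag{1}$$
These assumptions hold in every statement below. The excess test loss of a run is the random variable $\mathcal E_t=\|u_t\|^2$. We write
$$\kappa=1-\frac1{2b},\qquad p_c=\frac1\kappa=\frac{2b}{2b-1},\qquad \mathcal B(\chi)=\frac{\Gamma\big(\frac{a-1}b\big)}{b}\,(2\chi)^{-\frac{a-1}b}.$$
Here $\mathcal B(\chi)$ is the asymptotic bias at integrated LR $\chi$.

### 2.2 A Stability Threshold for Each Moment

Let $\hat\Sigma_t$ be the empirical feature covariance of batch $t$. For $1<p\le2$, define
$$Z_n(\eta,p)=\mathbb E\big\|\Lambda^{1/2}(I-\eta\hat\Sigma_{n-1})\cdots(I-\eta\hat\Sigma_0)\Lambda^{1/2}\big\|_F^p,$$
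$$\bar\eta(p)=\sup\Big\{\eta>0:\ \sup_nZ_n(\eta,p)<\infty\Big\}.$$
The function $\bar\eta$ depends only on $b$ and $m$. The value $\bar\eta(2)$ is the usual mean-square threshold, which is the root in $(0,\frac{2m}{m+1})$ of
$$\sum_k\frac{\eta\lambda_k}{2m-(m+1)\eta\lambda_k}=1.\tag{2}$$

**Theorem 1.** *The function $\bar\eta:(1,2]\to(0,2]$ is continuous and nonincreasing. For $p_c<p\le2$ the following hold.*

*(a) If $\eta<\bar\eta(p)$, every schedule with $0\le\eta_t\le\eta$ satisfies*
$$\mathbb E\|u_T-\mathbb Eu_T\|^p\le C\sum_{t<T}\eta_t^p\,(1+\chi_t)^{-p\kappa},\qquad \chi_t=\sum_{t<s<T}\eta_s,\tag{3}$$
*where $C$ does not depend on $T$ or on the schedule.*

*(b) At a constant LR $0<\eta<\bar\eta(p_c)$, the error converges in law to some $u_\infty\in\ell^2$. The moment $\mathbb E\|u_\infty\|^p$ is finite if $\eta<\bar\eta(p)$ and infinite if $\eta>\bar\eta(p)$.*

The proof is in Appendix B. At $p=2$, the right side of (3) is the variance functional of [2].

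For $\bar\eta(2)<\eta<\bar\eta(p_c)$, the equation $\bar\eta(\alpha)=\eta$ has a solution $\alpha\in(p_c,2)$. By monotonicity it is unique for all but countably many $\eta$. We call these $\eta$ **generic**. By part (b), $\alpha$ is then the order at which the moments of $\|u_\infty\|$ become infinite, and we call it the **tail index**.

## 3 Optimal Control for Quantiles of the Loss

For $\gamma\ge0$, our objective is the quantile
$$q_T^\gamma=\inf\big\{x:\ \mathbb P(\mathcal E_T>x)\le\tfrac12T^{-\gamma}\big\}.$$
The choice $\gamma=0$ gives the median.

### 3.1 Scaling laws for annealed runs

We start with the WSD schedule of [2], with plateau $\eta$ and cooldown length $D$:
$$\eta_t=\eta\,\min\Big\{1,\Big(\frac{T-t}{D}\Big)^{2b-1}\Big\}.\tag{4}$$

**Result 1 (Loss of an Annealed Run).** *Fix $\eta>0$, $\gamma\ge0$ and $0<\nu\le1$. Use (4) with $D=T^{\nu+o(1)}$ and $D=o(T)$, and set*
$$\zeta(p)=\nu\Big(2-\frac1b\Big)-\frac{2(\nu+\gamma)}p .$$

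*(i) For every such schedule, $q_T^\gamma\ge(1-o(1))\,\mathcal B(\eta T)$.*

*(ii) If $p_c<p\le2$ and $\eta<\bar\eta(p)$, then $\sqrt{q_T^\gamma}\le(1+o(1))\sqrt{\mathcal B(\eta T)}+T^{-\zeta(p)/2+o(1)}$.*

*(iii) If $1<p\le2$ and $\eta>\bar\eta(p)$, then $q_T^\gamma\ge T^{-\zeta(p)-o(1)}$.*

*For $\gamma=0$, the same bounds hold for $\mathcal E_T$ with probability tending to one.*

Letting $p$ approach the tail index from both sides gives the exponent.

**Corollary 1 (Spike-Limited Scaling Law).** *In Result 1, let $\eta\in(\bar\eta(2),\bar\eta(p_c))$ be generic, with tail index $\alpha$. Then*
$$q_T^\gamma=T^{-\zeta_T+o(1)},\qquad \zeta_T=\min\Big\{\underbrace{\frac{a-1}b}_{\text{Bias}},\ \underbrace{\nu\Big(2-\frac1b\Big)-\frac{2(\nu+\gamma)}\alpha}_{\text{Spikes}}\Big\}.$$

If $\eta>\bar\eta(p_c)$, then by continuity (iii) applies with some $p<p_c$. The final loss then tends to infinity in probability. So $\bar\eta(p_c)$ is the divergence threshold for individual runs.

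### 3.2 The optimal schedule

Fix $V\ge4$. Let $\mathcal H_V$ be the set of nonnegative schedules with $\eta_0+\sum_t|\eta_{t+1}-\eta_t|\le V$. For suitable $V$, this class includes warmup, cosine and polynomial decay, and any fixed number of restarts. It contains unstable schedules, and the answer below does not depend on $V$.

**Result 2 (Optimal Schedule, Hard Phase).** *Let $a<b$ and $0\le\gamma<1-a/b$, and put*
$$p_\star=(1+\gamma)\,\frac{2b}{2b-a}\in(p_c,2).$$
*Then*
$$\inf_{\mathcal H_V}q_T^\gamma=(1+o(1))\,\mathcal B\big(\bar\eta(p_\star)\,T\big).$$
*This value is attained asymptotically by (4), with $D=\lceil T/\log T\rceil$ and a plateau that increases to $\bar\eta(p_\star)$ sufficiently slowly as $T\to\infty$. Conversely, every asymptotically optimal sequence of schedules in $\mathcal H_V$ satisfies*
$$\frac1T\sum_{t<T}\big|\eta_t-\bar\eta(p_\star)\big|\to0 .$$
*For the objective $\mathbb E\mathcal E_T$, all three statements hold with $p_\star$ replaced by $2$.*

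Results 1 and 2 are proved in Appendices C and D.

**Interpretation.** The following heuristic explains the exponents. At tail index $\alpha$, the largest loss seen in $T$ steps is about $T^{2/\alpha}$. There are about $T^{1/b}$ modes with $\lambda_k\approx1/T$. The gradient noise during that spike adds a loss of about $T^{2/\alpha-2}$ to each of them, and the rest of training shrinks these modes only by a constant factor. The total is $T^{2/\alpha-2+1/b}$. It equals the bias $T^{-(a-1)/b}$ when $\alpha=2b/(2b-a)$.

Result 1 also ties the peak LR to the cooldown. Suppose $\zeta(p)=(a-1)/b$ has a solution $p\in(p_c,2)$. Every plateau below $\bar\eta(p)$ then achieves the pure bias law, and every plateau above it loses a power of $T$. This critical plateau is nondecreasing in the cooldown exponent $\nu$.

### 3.3 Comparison with the mean-optimal benchmark

The next auxiliary statement gives conditions under which the thresholds above are distinct. It is proved in Appendix E.

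**Proposition 1.** *Fix the batch size $m$.*

*(a) If $b>2$, then $\bar\eta(p)>\bar\eta(2)$ for all $1<p<2$.*

*(b) Fix $1<p\le2$. As $b\to\infty$, $\bar\eta(p)$ tends to the positive root $h_p$ of $\mathbb E|1-hS|^p=1$, where $S\sim\chi^2_m/m$.*

**Corollary 2 (Incompatible Objectives).** *Let $b>2$, $a<b$ and $0\le\gamma<1-a/b$. Every sequence in $\mathcal H_V$ that is asymptotically optimal for $q_T^\gamma$ has $\mathbb E\mathcal E_T\ge e^{cT}$, for some $c>0$ and all large $T$. Every sequence that is asymptotically optimal for the mean exceeds the best $q_T^\gamma$ by a factor of at least*
$$\big(\bar\eta(p_\star)/\bar\eta(2)\big)^{(a-1)/b}-o(1),$$
*whose limit is greater than one.*

| Objective | Moment that sets the plateau | Expected loss at the optimum, $b>2$ |
|---|---|---|
| Mean | $2$ | of order $T^{-(a-1)/b}$ |
| $q_T^\gamma$, with $\gamma<1-a/b$ | $(1+\gamma)\,2b/(2b-a)$ | at least $e^{cT}$ |
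| Median | $2b/(2b-a)$ | at least $e^{cT}$ |

*Table 1: Optimal schedules in $\mathcal H_V$ in the hard phase. Individual runs diverge above the threshold for the moment $2b/(2b-1)$.*

The median-optimal plateau lies strictly between the mean-square and divergence thresholds in at least two cases.

- **When $b>2$ and $a$ is close to $b$.** As $a\uparrow b$, continuity gives $\bar\eta(p_\star)\to\bar\eta(2)<\bar\eta(p_c)$.
- **When $a/b\in(0,1)$ is fixed and $b$ is large.** This follows because $h_p$ is strictly decreasing in $p$ and $p_c\to1$.

For $m=1$ we have $h_2=2/3$. Since $\mathbb E|1-S|=4/\sqrt{2\pi e}<1$, we also have $h_p>1$ for $p$ near $1$. For small $a/b$ and large $b$, the median-optimal plateau is therefore more than 50% above the mean-square threshold.

## 4 Conclusions

In the hard phase, the WSD shape survives the change of objective from mean to median, but a different mechanism sets its height. The height is limited by the error that loss spikes leave in slow modes. A higher plateau can have a stationary loss and still give a polynomially worse model after annealing. Conversely, for $b>2$, a solver that minimizes the expected loss would reject the best schedule for a typical run as divergent.

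**Limitations and Future Directions.** Switching to the median improves the optimal loss by a constant factor only. Optimality is proved within $\mathcal H_V$, and rapidly oscillating or data-dependent schedules may do better.

We have no closed form for $\bar\eta(p)$ at finite $b$ when $p<2$. We also do not prove that it is strictly decreasing, which is why Corollary 1 excludes countably many plateaus. For $b\le2$, Results 1 and 2 hold, but we do not decide whether $\bar\eta(p_\star)>\bar\eta(2)$.

The proofs rely on Gaussian features and infinite width, and we report no experiments.

## Appendix A. Gradient noise and martingale expansions

Throughout, $1<p\le2$ and $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. Constants $c,C>0$ may depend on the model parameters, on $p$ and on the range of LRs. They never depend on time or on the state. The $\sigma$-field $\mathcal F_t$ is generated by the batches before step $t$.

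Put $r_t^2=\|u_t\|^2+\sigma^2$ and $Q_t=I-\eta_t\Lambda$. Then (1) reads
$$u_{t+1}=Q_tu_t+\eta_t\Lambda\xi_t(u_t),\qquad \xi_t(u)=u-\frac1m\sum_\mu g_{t,\mu}\big(\langle g_{t,\mu},u\rangle-\sigma z_{t,\mu}\big).$$
Let $A_t$ be the linear part of this update, obtained by setting $\sigma=0$. Write $\Phi_{s,t}=A_{t-1}\cdots A_s$ and $Q_{s,t}=Q_{t-1}\cdots Q_s$. The operator
$$\Phi_{s,t}\Lambda=\Lambda^{1/2}(I-\eta_{t-1}\hat\Sigma_{t-1})\cdots(I-\eta_s\hat\Sigma_s)\Lambda^{1/2}$$
is Hilbert–Schmidt, and its norm has all moments. At a constant LR, $Z_n=\mathbb E\|\Phi_{0,n}\Lambda\|_F^p$.

**Lemma 1.** *Let $\sigma\ge0$ and $r^2=\|u\|^2+\sigma^2$. Then $\xi_t(u)$ has the law of $(1-S)u+\sqrt{S/m}\,\tilde g$, where $S\sim\chi_m^2/m$ and $\tilde g\sim\mathcal N(0,r^2I-uu^\top)$ are independent. For every Hilbert–Schmidt operator $M$ and $1\le j\le4$,*
$$\|M\xi_t(u)\|_j\asymp r\|M\|_F,$$
*with constants depending only on $m$.*

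*Proof.* The residuals $e_\mu=\langle g_\mu,u\rangle-\sigma z_\mu$ are $\mathcal N(0,r^2)$. Gaussian regression gives $g_\mu=e_\mu u/r^2+g_\mu^\perp$, where $g^\perp_\mu\sim\mathcal N(0,I-uu^\top/r^2)$ is independent of $e_\mu$. Setting $S=\sum_\mu e_\mu^2/(mr^2)$ gives the representation, and hence the upper bound for $j=4$.

The covariance of $\xi_t(u)$ is $(r^2I+uu^\top)/m$, which gives the lower bound for $j=2$. Hölder's inequality between the exponents $1$ and $4$ then gives it for $j=1$. ∎

We use two standard facts about Hilbert-valued random variables.

**(F1)** If $x$ is fixed and $\mathbb EY=0$, then
$$\|x+Y\|_p\ge\tfrac12\|Y\|_p,\qquad \mathbb E\|x+Y\|^p\le\|x\|^p+C\,\mathbb E\|Y\|^p.$$
The first follows from Jensen's and the triangle inequality. The second holds because the gradient of $\|\cdot\|^p$ is $(p-1)$-Hölder.

**(F2)** Let $d_i$ be martingale differences, with $s_i^2=\mathbb E_{i-1}\|d_i\|^2$ and $\mathbb E_{i-1}\|d_i\|\ge cs_i$. Then
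$$\Big\|\sum_id_i\Big\|_p\asymp\Big\|\Big(\sum_is_i^2\Big)^{1/2}\Big\|_p .$$
This combines three published inequalities:

- Burkholder's equivalence $\|\sum d_i\|_p\asymp\|(\sum\|d_i\|^2)^{1/2}\|_p$ [4].
- For the upper bound, $\mathbb E(\sum f_i)^{p/2}\le2\,\mathbb E(\sum\mathbb E_{i-1}f_i)^{p/2}$ for $f_i\ge0$ [3].
- For the lower bound, Stein's inequality $\|(\sum(\mathbb E_{i-1}f_i)^2)^{1/2}\|_p\le C\|(\sum f_i^2)^{1/2}\|_p$ [15].

Write $\bar u_t=\mathbb Eu_t=Q_{0,t}u_0$. Unrolling the recursion in two ways gives
$$u_t-\bar u_t=\sum_{s<t}\eta_sQ_{s+1,t}\Lambda\,\xi_s(u_s),\tag{5}$$
$$u_t-\bar u_t=\sum_{s<t}\eta_s\Phi_{s+1,t}\Lambda\,\xi_s(\bar u_s).\tag{6}$$
The terms of (5) are martingale differences. Those of (6) are martingale differences when the batches are revealed in reverse order. By Lemma 1, (F2) applies to both, also after a deterministic linear map or after stacking several times $t$. Taking $\sigma=0$ and $u_0=v$ gives the same expansions for $\Phi_{0,t}v$.

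If all LRs are at most $\eta<2$, the inequality $(1-x)^2\le e^{-(2-\eta)x}$ on $[0,\eta]$ gives
$$\|Q_{s,t}\Lambda\|_F^2\le C\,(1+\eta_s+\dots+\eta_{t-1})^{-2\kappa}.\tag{7}$$
At a constant LR we write $Q=I-\eta\Lambda$ and $K(n)=\|Q^n\Lambda\|_F^2$. Then $K(n)\le C(1+n)^{-2\kappa}$ for $0<\eta<2$. Note that $1<2\kappa<2$.

**The case $p=2$.** Put $\pi_k=(1-\eta\lambda_k)^2+\eta^2\lambda_k^2/m$. The covariance in Lemma 1 gives the linear recurrence of [2]. It shows that $U_0=1$, $U_{n+1}=\eta^2Z_n(\eta,2)/m$ is the renewal sequence with weights $\frac{\eta^2}m\sum_k\lambda_k^2\pi_k^{j-1}$, $j\ge1$.

The total mass of these weights is the left side of (2), and is infinite if $\eta\ge\frac{2m}{m+1}$. A renewal sequence is bounded exactly when this mass is at most one, which proves (2). If the mass is $1-\delta$, then $\sum_nU_n=1/\delta$.

## Appendix B. Sharpness of the moment thresholds

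The main task is to show that $Z_n$ is summable below the threshold. We first treat the unstable side.

### B.1 Unbounded moments grow exponentially

**Lemma 2.** *Suppose $Z_n(\eta,p)$ is unbounded. Then there are $n_0$ and an open interval $I\ni\eta$ such that, for all $p'\in(1,2]$ near $p$ and all $\sigma\ge0$,*
$$\mathbb E[r_{t+n_0}^{p'}\mid\mathcal F_t]\ge4r_t^{p'}\quad\text{whenever }\eta_t,\dots,\eta_{t+n_0-1}\in I.$$
*In particular, $Z_{jn_0}(\eta,p')\ge4^j$.*

*Proof.* Condition on every batch except batch $t$. Then $u_{t+n+1}$ is a fixed vector plus $\eta_t\Phi_{t+1,t+n+1}\Lambda\xi_t(u_t)$. By (F1) and Lemma 1,
$$\mathbb E[r_{t+n+1}^{p'}\mid\mathcal F_t]\ge c\,\eta_t^{p'}r_t^{p'}\,\mathbb E\|\Phi_{t+1,t+n+1}\Lambda\|_F^{p'},$$
with $c=c(m)$. Choose $n$ with $c\eta^pZ_n>4$ and set $n_0=n+1$. Continuity in $p'$ and in the $n_0$ LRs gives the inequality. For the last claim, take $\sigma=0$ and start from the first basis vector. ∎

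### B.2 Cumulative loss over a window

In B.2–B.4 the LR is a constant $\eta\in(0,2]$. Define
$$G_n(\eta,p)=\Big\|\Big(\sum_{0\le s\le t<n}\|\Phi_{s,t}\Lambda\|_F^2\Big)^{1/2}\Big\|_p,$$
$$\mathcal A_n(v)=\Big\|\Big(\sum_{t\le n}\|\Phi_{0,t}v\|^2\Big)^{1/2}\Big\|_p,\qquad |v|_n^2=\frac1n\sum_{s<n}\|Q^sv\|^2 .$$
The terms $s=t$ show that $G_n\ge\sqrt n$. The Hilbert norm $|v|_n$ is nonincreasing in $n$, and $Q$ is a contraction for it.

**Lemma 3.** *We have*
$$c\,G_n\|Q^nv\|\le\mathcal A_n(v)\le C\,G_{3n}|v|_n,$$
*with constants locally uniform in $\eta$. If $Z_n(\eta,p)$ is bounded, then $G_n(\eta,p)\le Cn^\kappa$.*

*Proof.* Stack (6) over $t\le n$ and apply (F2). The centered version of $(\Phi_{0,t}v)_{t\le n}$ then has $L^p$ norm comparable to
$$\Big\|\Big(\sum_{s<n}\|Q^sv\|^2\,Y_s\Big)^{1/2}\Big\|_p,\qquad Y_s=\sum_{t=s+1}^n\|\Phi_{s+1,t}\Lambda\|_F^2 .$$
This is at least $\|Q^nv\|G_n$, so (F1) gives the lower bound.

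For the upper bound, replace $Y_s$ by the larger stationary sequence $\tilde Y_s=\sum_{t=s+1}^{s+n}\|\Phi_{s+1,t}\Lambda\|_F^2$. Stationarity and the concavity of $x^{p/2}$ give
$$\mathbb E\Big(\sum_{s<n}\|Q^sv\|^2\tilde Y_s\Big)^{p/2}\le\mathbb E\Big(\frac1n\sum_{j<n}\sum_{s<n}\|Q^sv\|^2\tilde Y_{s+j}\Big)^{p/2}\le|v|_n^p\,G_{3n}^p .$$
The mean $(Q^tv)_{t\le n}$ has norm at most $\sqrt{2n}\,|v|_n\le G_{3n}|v|_n$. This proves the upper bound.

For the last claim, let $P$ project onto the modes with $\lambda_k\le1/(8n)$. For $s\le n$ we have $\|PQ^s\Lambda\|_F\ge cn^{-\kappa}$ and $\|Q^sv\|\ge\frac34\|Pv\|$. By (5), (F1), (F2) and the lower bound just proved,
$$\|P\Phi_{0,n+1}v\|_p\ge cn^{-\kappa}\mathcal A_n(v)\ge c'n^{-\kappa}G_n\|Pv\|\quad\text{for every }v.$$
If $c'n^{-\kappa}G_n>1$ for some $n$, iterating this from a basis vector in the range of $P$ makes $Z$ unbounded. ∎

### B.3 Lowering the LR gains a power

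**Lemma 4.** *Let $0<\eta<\bar\eta(p)$. There are $\delta>0$ and $p'\in[p,2]$, with $p'>p$ if $p<2$, such that $G_n(\eta,p')\le Cn^{\kappa-\delta}$. Moreover, $Z_n(\eta,p')$ is bounded.*

*Proof.* Choose $\eta'>\eta$ with $Z_n(\eta',p)$ bounded, and put $\rho=\eta/\eta'$. Jensen's inequality gives $Z_n(\eta',p)\ge|1-\eta'|^{np}$, so $\eta'\le2$.

For $z\in\mathbb C$, let $\Phi^z_{s,t}$ be the product of the operators $Q+z(A_i-Q)$ at LR $\eta$. Put $X(z)=(\Phi^z_{s,t}\Lambda)_{0\le s\le t<n}$. This is a polynomial in $z$ with random coefficients in a Hilbert space, and $\|X(1)\|_{p'}=G_n(\eta,p')$. We bound it near $z=0$ and on an ellipse around $[0,1]$, and then interpolate.

*Step 1: small $z$.* Let $y_t=\mathbb E\|\Phi^z_{0,t}\Lambda\|_F^2$. Applying the expansion (5) to each column gives
$$y_t\le K(t)+C|z|^2\sum_{s<t}K(t-1-s)\,y_s .$$
Since $K$ is summable, there is $z_0>0$ such that $\sum_ty_t\le C$ for $|z|\le z_0$. For these $z$ we get $\|X(z)\|_2\le C\sqrt n$.

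*Step 2: a thinned process.* Run SGD at LR $\eta'$, but skip each step independently with probability $1-\rho$. Let $X^{\rm th}$ be the corresponding array $(\Phi_{s,t}\Lambda)_{0\le s\le t<n}$.

Let $n_i$ be the number of times at which exactly $i$ updates have been made. Let $\Phi'$ be the propagator of the retained batches. Then
$$\|X^{\rm th}\|^2\le\sum_{0\le i\le j<n}n_in_j\|\Phi'_{i,j}\Lambda\|_F^2 .$$
The $n_i$ are geometric and independent of $\Phi'$, with $\mathbb En_in_j\le2/\rho^2$. Concavity and Lemma 3 give $\|X^{\rm th}\|_p\le CG_n(\eta',p)\le Cn^\kappa$.

*Step 3: the ellipse.* One step of the thinned process is either a batch $\omega$ or the skip symbol $*$. For a function $f$ of this step, let $\bar f$ be its average over batches, and define
$$(\mathcal P_zf)(\omega)=\rho\bar f+(1-\rho)f(*)+z\rho\,\big(f(\omega)-\bar f\,\big).$$
This sends the thinned update operator to $Q+z(A-Q)$. By multilinearity, $\mathcal P_z^{\otimes n}X^{\rm th}=X(z)$.

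For $z\in[0,1]$, $\mathcal P_z$ is positive and preserves expectations, so it is an $L^1$ contraction. Also,
$$\|\mathcal P_zf\|_2^2\le|\mathbb Ef|^2+|z|^2\rho\,\mathrm{Var}f,$$
so it is an $L^2$ contraction for $|z|\le\rho^{-1/2}$. Both properties pass to tensor powers.

Set $z(w)=\frac12(1+\cosh\epsilon w)$, with $\epsilon>0$ so small that $|z(w)|\le\rho^{-1/2}$ on the strip $0\le\mathrm{Re}\,w\le1$. On $\mathrm{Re}\,w=0$ we have $z(w)\in[0,1]$.

We now use Stein's interpolation theorem [14]. A bounded analytic family that contracts $L^1$ on $\mathrm{Re}\,w=0$ and $L^2$ on $\mathrm{Re}\,w=1$ contracts $L^p$ on $\mathrm{Re}\,w=2-2/p$. A contraction between $L^p$ spaces also contracts Hilbert-valued functions [11]. The image of the line $\mathrm{Re}\,w=2-2/p$ is an ellipse with $[0,1]$ in its interior. On this ellipse, therefore, $\|X(z)\|_p\le Cn^\kappa$.

*Step 4: interpolation at $z=1$.* Shrink $z_0<1$ so that the disc $|z|\le z_0$ lies strictly inside the ellipse. Consider the region between the circle and the ellipse. Let $\theta\in(0,1)$ be the harmonic measure of the circle seen from $z=1$. It does not depend on $n$.

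For each sample, $\log\|X(z)\|$ is subharmonic. With Jensen's inequality this gives $\|X(1)\|\le M_0^\theta M_1^{1-\theta}$. Here $M_0$ and $M_1$ are the averages of $\|X\|$ over the circle and the ellipse under normalized harmonic measure.

Put $1/p'=\theta/2+(1-\theta)/p$. Hölder's and Minkowski's inequalities give
$$\|X(1)\|_{p'}\le\|M_0\|_2^\theta\,\|M_1\|_p^{1-\theta}\le Cn^{\kappa-\theta(\kappa-1/2)} .$$
Finally, $Z_n(\eta,p')\le G_{n+1}(\eta,p')^{p'}$ grows at most polynomially. By Lemma 2 it is bounded. ∎

### B.4 A finite-size criterion

**Lemma 5.** *Let $p>p_c$, and let $\eta$ range over a compact subset of $(0,2)$. There is $\epsilon_0>0$ with the following property. If $G_{6\ell}(\eta,p)\le\epsilon_0\ell^\kappa$ for some $\ell\ge1$, then $\sum_nZ_n(\eta,p)<\infty$.*

*Proof.* Define
$$\mathcal V(v)=\sum_{j\ge0}|Q^{j\ell}v|_\ell^p .$$
Let $\tau$ be uniform on $\{\ell,\dots,2\ell-1\}$ and independent of the data. Put $\Delta=\Phi_{0,\tau}v-Q^\tau v$. By (5) and (F2), applied for each value of $\tau$,
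$$\mathbb E|Q^{j\ell}\Delta|_\ell^p\le C\,\mathbb E\Big(\sum_{s<\tau}\|\Phi_{0,s}v\|^2\,\frac1\ell\sum_{i<\ell}K(j\ell+i+\tau-1-s)\Big)^{p/2}.$$
By concavity we may move the average over $\tau$ inside the power. The coefficient of each $\|\Phi_{0,s}v\|^2$ is then at most
$$\frac1{\ell^2}\sum_{i<\ell}\ \sum_{i'<2\ell}K(j\ell+i+i')\le C\big((j+1)\ell\big)^{-2\kappa}.$$
For $j=0$ this uses $2\kappa<2$. Since $p\kappa>1$ we can sum over $j$, and Lemma 3 gives
$$\mathbb E\mathcal V(\Delta)\le C\ell^{-p\kappa}\mathcal A_{2\ell}(v)^p\le C\epsilon_0^p\,|v|_\ell^p .$$

Since $\tau\ge\ell$, we also have $\mathcal V(Q^\tau v)\le\mathcal V(Q^\ell v)=\mathcal V(v)-|v|_\ell^p$. For small $\epsilon_0$, (F1) therefore yields
$$\mathbb E\mathcal V(\Phi_{0,\tau}v)\le\mathcal V(v)-\tfrac12|v|_\ell^p .$$

Start from $v_0=\Lambda g$ with an independent standard Gaussian $g$. Then $\mathbb E\mathcal V(v_0)\le\sum_nK(n)^{p/2}<\infty$. Let $v_i$ be the state after $i$ blocks whose lengths are independent copies of $\tau$. Telescoping gives $\sum_i\mathbb E|v_i|_\ell^p<\infty$. By the equivalence of Gaussian moments and Lemma 3,
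$$\sum_nZ_n\le C\sum_n\mathbb E\|\Phi_{0,n}v_0\|^p\le C\ell\sum_i\mathbb E\mathcal A_{2\ell}(v_i)^p<\infty .\qquad∎$$

### B.5 Proof of Theorem 1

**Monotonicity and continuity.** Monotonicity follows from that of $L^p$ norms. Equation (2) gives $\bar\eta>0$, and $Z_n\ge|1-\eta|^{np}$ gives $\bar\eta\le2$.

If $p<2$ and $\eta<\bar\eta(p)$, Lemma 4 gives $\eta\le\bar\eta(p')$ for some $p'>p$. This is right continuity. If $\eta>\bar\eta(p)$, Lemma 2 makes $Z_n(\eta,p')$ unbounded for some $p'<p$. Lemma 4 then forces $\eta\ge\bar\eta(p')$. This is left continuity.

**Part (a).** Lemmas 4 and 5 give $\sum_nZ_n(\eta,p)<\infty$. Let $\epsilon_s$ be independent Bernoulli variables with means $\eta_s/\eta$. The propagator of the schedule $(\eta_s)$ is the average over $\epsilon$ of the propagator of $(\eta\epsilon_s)$. By Jensen's inequality,
$$\mathbb E\|\Phi_{s+1,t}\Lambda\|_F^p\le\mathbb EZ_{\epsilon_{s+1}+\dots+\epsilon_{t-1}} .$$
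We also have $\eta_s^p\le\eta^p\,\mathbb E\epsilon_s$ and $\|\bar u_s\|\le\|u_0\|$. So (6), (F2) and the subadditivity of $x^{p/2}$ give
$$\mathbb E\|u_t-\bar u_t\|^p\le C\,\mathbb E\sum_{s<t}\epsilon_sZ_{\epsilon_{s+1}+\dots+\epsilon_{t-1}}\le C\sum_nZ_n .$$
The last step holds because the terms with $\epsilon_s=1$ have distinct indices. Thus $\sup_t\mathbb Er_t^p\le C$. Applying (F2), subadditivity and (7) to the expansion (5) now gives (3).

**Part (b).** By continuity, $\eta<\bar\eta(p)$ for some $p>p_c$. For any such $p$, extend the batches to negative times. By (F2), the series
$$u_\infty=\eta\sum_{s<0}\Phi_{s+1,0}\Lambda\xi_s(0)$$
converges in $L^p$. Its law is stationary, and by (6) it is the limit law of the chain started from $u=0$.

The initial condition adds $\Phi_{0,t}u_0$, and
$$\mathbb E\|\Phi_{0,t}u_0\|^p\le\|Q^tu_0\|^p+C\sum_{s<t}Z_{t-1-s}\|Q^su_0\|^p\to0 .$$

If instead $\eta>\bar\eta(p)$, Lemma 2 and stationarity give $\mathbb Er_\infty^p\ge4\,\mathbb Er_\infty^p$. Since $r_\infty\ge\sigma>0$, this moment is infinite. ∎

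## Appendix C. Spikes occur and are not forgotten

**Lemma 6.** *Let $\eta>\bar\eta(p)$. There are an open interval $I\ni\eta$, bounded away from zero, and $c>0$ with the following property. Suppose the LR lies in $I$ throughout a window of $n$ steps, with $n$ large. Then:*

*(a) Some step $t$ of the window has $\mathbb Er_t^p\ge\sigma^pe^{cn}$.*

*(b) For $2\le R\le e^{cn}$,*
$$\mathbb P\big(r_t\ge\sigma R\text{ at some step }t\text{ of the window}\big)\ge1-\exp\Big(-\frac{cn}{R^p\log R}\Big).$$

*Proof.* Take $I$ and $n_0$ from Lemma 2, shrinking $I$ if necessary. Iterating that lemma gives (a).

For (b), let $F_j$ be the ratio of the values of $r$ at the end and the start of the $j$-th block of $n_0$ steps. Given the past, $F_j$ has $p$-th moment at least $4$. By Lemma 1 its fourth moment is at most $C$. So for some constant $H$, the variable $\min(F_j,H)$ has conditional $p$-th moment at least $2$.

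Put $W_j=\prod_{i\le j}\min(F_i,H)$. Then $2^{-j}W_j^p$ is a submartingale. Let $\tau$ be the first $j$ with $W_j\ge R$, and let $J=\lceil\log_2(2R^p)\rceil$. Optional stopping gives
$$1\le(HR)^p\,\mathbb P(\tau\le J)+2^{-J}R^p,\qquad\text{so}\qquad\mathbb P(\tau\le J)\ge\tfrac12(HR)^{-p}.$$
This holds from any starting state, and $r\ge\sigma$ always. The window contains at least $cn/\log R$ consecutive trials of $Jn_0$ steps, which proves (b). ∎

The next lemma needs no stability assumption.

**Lemma 7.** *Fix $V>0$ and $\epsilon\in(0,1)$, and let $B=\{k:\epsilon n^{1/b}<k\le n^{1/b}/\epsilon\}$. Start from any $u_0\in\ell^2$. Take $n'$ steps, $1\le n'\le n$, with LRs in $[0,V]$ that sum to $\chi$. Then both inequalities below hold with probability $1-o(1)$ as $n\to\infty$, uniformly in $u_0$, $n'$ and the LRs:*
$$\text{(a)}\quad\|u_{n'}\|^2\ge(1-\epsilon)\sum_{k\in B}e^{-2\lambda_k\chi}u_{0,k}^2,\qquad\qquad\text{(b)}\quad\|u_{n'}\|\ge\frac{\eta_0r_0}{n^\kappa\log n}.$$

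*Proof.* By Lemma 1 we may construct the chain as
$$u_{t+1}=(I-\eta_tS_t\Lambda)u_t+\eta_t\sqrt{S_t/m}\;\Lambda\,(r_t^2I-u_tu_t^\top)^{1/2}g_t',$$
where the $S_t\sim\chi_m^2/m$ and the standard Gaussian sequences $g'_t$ are all independent. With probability $1-o(1)$,
$$\sum_tS_t\le2n,\qquad\sum_tS_t^2\le n^{3/2},\qquad\Big|\sum_t\eta_t(S_t-1)\Big|\le n^{3/4},\qquad S_0\ge\frac1{\log n}.$$
Condition on a sequence $(S_t)$ with these properties.

Put $J_t=\prod_{t\le s<n'}(I-\eta_sS_s\Lambda)$. For $k\in B$ we have $\lambda_k\asymp1/n$. So the entries of $J_t$ on $B$ lie in $[c,1]$, and those of $J_0$ equal $(1+o(1))e^{-\lambda_k\chi}$.

Let $X_t$ be the restriction of $J_tu_t$ to $B$. Given the past, $X_{t+1}-X_t$ is a centered Gaussian. Since $\|u_t\|\le r_t$, its covariance $\Sigma_t$ satisfies
$$\mathrm{tr}\,\Sigma_t\ge c\,\eta_t^2S_tr_t^2\,n^{-2}(|B|-1),\qquad\|\Sigma_t\|_{\rm op}\le C\,\eta_t^2S_tr_t^2\,n^{-2}.$$

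Fix $j>0$. Since $|B|\to\infty$, for large $n$ we have $\mathrm{tr}\,\Sigma_t\ge(j+2)\|\Sigma_t\|_{\rm op}$. For $\delta>0$, the function $f(x)=(\|x\|^2+\delta)^{-j/2}$ then satisfies
$$\mathrm{tr}(\Sigma_t\nabla^2f)=-j(\|x\|^2+\delta)^{-j/2-1}\Big[\mathrm{tr}\,\Sigma_t-(j+2)\frac{x^\top\Sigma_tx}{\|x\|^2+\delta}\Big]\le0 .$$
By the heat equation, averaging $f$ over $\mathcal N(0,\Sigma_t)$ does not increase it. Letting $\delta\downarrow0$ shows that $\|X_t\|^{-j}$ is a supermartingale with values in $[0,\infty]$.

By Markov's inequality, for $t\in\{0,1\}$,
$$\mathbb P\big(\|X_{n'}\|<(1-\epsilon/3)\|X_t\|\big)\le(1-\epsilon/3)^j.$$
Since $j$ is arbitrary, this probability tends to zero. Taking $t=0$ and using $\|u_{n'}\|\ge\|X_{n'}\|$ proves (a).

For (b), $\|X_1\|^2$ has mean $\|X_0\|^2+\mathrm{tr}\,\Sigma_0$. Its variance is at most $4\|\Sigma_0\|_{\rm op}$ times that mean. By Chebyshev's inequality, with probability $1-o(1)$,
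$$\|X_1\|^2\ge\tfrac12\mathrm{tr}\,\Sigma_0\ge\frac{c\,\eta_0^2r_0^2}{n^{2\kappa}\log n}.$$
Taking $t=1$ above proves (b). ∎

We record three consequences for schedules with $T$ steps and LRs in $[0,V]$.

**Bias.** Suppose $\sum_t\eta_t\le hT$ for a fixed $h>0$. Apply Lemma 7(a) with $n=T$ and $u_{0,k}^2=k^{-a}$. Passing to the limit in the Riemann sum and letting $\epsilon\downarrow0$ gives
$$\mathcal E_T\ge(1-o(1))\,T^{-\frac{a-1}b}\int_0^\infty x^{-a}e^{-2hx^{-b}}dx=(1-o(1))\,\mathcal B(hT)\tag{8}$$
with probability tending to one.

**Spikes.** Suppose a window as in Lemma 6 has length $n=T^{\nu+o(1)}$ and starts $O(n)$ steps before the end of training. Take $R^p=nT^\gamma/\log^2T$. A spike $r_t\ge\sigma R$ then occurs in the window with probability at least $1-\exp(-cT^{-\gamma}\log T)$.

Apply Lemma 7(b) at the first such time, using the Markov property. This gives
$$\mathbb P\big(\mathcal E_T\ge T^{-\zeta(p)-o(1)}\big)\ge(1-o(1))\big(1-e^{-cT^{-\gamma}\log T}\big)>\tfrac12T^{-\gamma}\tag{9}$$
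for large $T$. When $\gamma=0$, the probability tends to one.

**Mean.** Suppose a window as in Lemma 6, with $p=2$, has length at least $cT$. Lemma 6(a), followed by Lemma 7(b) at the step it provides, gives
$$\mathbb E\mathcal E_T\ge e^{c'T}\quad\text{for large }T.\tag{10}$$

## Appendix D. Derivation of the scaling laws and optimal schedules

### D.1 Proof of Result 1

Part (i) is (8). Part (iii) is (9), applied to the window $[T-2D,T-D)$.

For (ii), note that $\eta<2$ and $\sum_t\eta_t=(1+o(1))\eta T$. Each factor below satisfies $(1-\eta_t\lambda_k)^2\le e^{-(2-\eta)\eta_t\lambda_k}$. Dominated convergence on the scale $k\asymp T^{1/b}$ therefore gives
$$\|\bar u_T\|^2=\sum_kk^{-a}\prod_t(1-\eta_t\lambda_k)^2=(1+o(1))\,\mathcal B(\eta T).$$

Write $j=T-t$. For the schedule (4),
$$1+\chi_t\ge\tfrac12(\eta_t+\chi_t)\ge\frac{j\eta_t}{4b}.$$
Since $2b\kappa=2b-1$, it follows that $\eta_t(1+\chi_t)^{-\kappa}\le C\max(j,D)^{-\kappa}$. As $p\kappa>1$, (3) gives
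$$\mathbb E\|u_T-\bar u_T\|^p\le CD^{1-p\kappa}.\tag{11}$$
By Markov's inequality,
$$\|u_T-\bar u_T\|\le\big(D^{1-p\kappa}\,T^\gamma\log T\big)^{1/p}=T^{-\zeta(p)/2+o(1)}$$
outside an event of probability $O(T^{-\gamma}/\log T)$. The triangle inequality completes the proof. ∎

### D.2 Proof of Result 2

Take $\nu=1$. Then $\zeta$ is strictly increasing and $\zeta(p_\star)=(a-1)/b$.

**Attainment.** Let $\eta<\bar\eta(p_\star)$. By continuity, $\eta<\bar\eta(p)$ for some $p>p_\star$. Result 1 with $D=\lceil T/\log T\rceil$ gives $q_T^\gamma=(1+o(1))\mathcal B(\eta T)$. This schedule belongs to $\mathcal H_V$ because $2\eta\le4$. A diagonal argument lets $\eta\uparrow\bar\eta(p_\star)$.

**Finding a window.** Suppose $h>\bar\eta(p)$, and that a schedule in $\mathcal H_V$ has $\eta_t\ge h$ for at least $\epsilon T$ steps. We claim that it contains a window as in Lemma 6 of length at least $cT$.

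Cover $[h,V]$ by finitely many of the intervals from that lemma. Choose $\delta>0$ so that the $\delta$-neighborhood of every point of $[h,V]$ lies in one of them.

Split training into $J$ nearly equal windows, with $J>2V/(\delta\epsilon)$ fixed. The LR oscillates by $\delta$ or more in at most $V/\delta$ of them. For large $T$, those windows contain fewer than $\epsilon T$ steps. Some other window therefore contains a step with $\eta_t\ge h$, and all its LRs lie in one of the intervals. This proves the claim.

**Lower bound.** Consider any sequence in $\mathcal H_V$ with $q_T^\gamma=O(T^{-(a-1)/b})$. By attainment, this includes all near-minimizers.

Fix $\epsilon>0$ and put $h=\bar\eta(p_\star)+\epsilon$. By continuity, $h>\bar\eta(p)$ for some $p<p_\star$, and then $\zeta(p)<(a-1)/b$. The claim and (9) show that, for large $T$, fewer than $\epsilon T$ steps have $\eta_t\ge h$. Since $\eta_t\le V$ and $\epsilon$ is arbitrary,
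$$\frac1T\sum_t\big(\eta_t-\bar\eta(p_\star)\big)_+\to0.\tag{12}$$
Now (8) gives $q_T^\gamma\ge(1-o(1))\mathcal B(\bar\eta(p_\star)T)$.

**Shape.** If the sequence is asymptotically optimal, (8) also forces $\liminf T^{-1}\sum_t\eta_t\ge\bar\eta(p_\star)$. Together with (12), this gives $T^{-1}\sum_t|\eta_t-\bar\eta(p_\star)|\to0$.

**The mean.** For $\eta<\bar\eta(2)$, (11) bounds the variance by $CD^{-(b-1)/b}$. This is $o(T^{-(a-1)/b})$ because $a<b$, which gives attainment. The lower bound and the shape follow as above, with $p=2$ and with (10) in place of (9). ∎

### D.3 Proof of Corollary 2

By Proposition 1(a), we can choose $h$ with $\bar\eta(2)<h<\bar\eta(p_\star)$. By Result 2, a quantile-optimal sequence has $\eta_t\ge h$ for all but $o(T)$ steps. The window claim and (10) then give $\mathbb E\mathcal E_T\ge e^{cT}$.

A mean-optimal sequence has $T^{-1}\sum_t\eta_t\to\bar\eta(2)$. So (8) gives the second statement. ∎

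## Appendix E. Locating the thresholds

### E.1 Proof of Proposition 1(a)

We use the change of measure of [7]. The condition $b>2$ corresponds to their condition for relevant disorder.

By monotonicity we may assume $p_c<p<2$. Set $\eta=\bar\eta(2)<2$, and let $X=(\Phi_{s,t}\Lambda)_{0\le s\le t<n}$.

Let $\tilde{\mathbb P}$ be the law under which the first feature has variance $1-\delta$ in each of the first $n$ batches, with $\delta=n^{-1/2}$. Under $\tilde{\mathbb P}$ we have the same model with $\lambda_1$ replaced by $1-\delta$. Making this replacement in the two outer factors $\Lambda^{1/2}$ changes $\|X\|$ by a factor of at most $2$, for large $n$. The left side of (2) is now at most $1-c\delta$. The renewal formula in Appendix A therefore gives
$$\tilde{\mathbb E}\|X\|^2\le Cn/\delta=Cn^{3/2}.$$

Let $L=d\mathbb P/d\tilde{\mathbb P}$ and $j=2/(2-p)$. For large $n$, a Gaussian integral gives
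$$\tilde{\mathbb E}L^j=\Big(\frac{(1-\delta)^{j}}{1-j\delta}\Big)^{mn/2}=\big(1+O(\delta^2)\big)^{mn}\le C .$$
By Hölder's inequality,
$$\mathbb E\|X\|^p\le(\tilde{\mathbb E}L^j)^{1/j}\,(\tilde{\mathbb E}\|X\|^2)^{p/2}.$$
Thus $G_n(\bar\eta(2),p)\le Cn^{3/4}$.

For $b>2$ we have $\kappa>3/4$. So the hypothesis of Lemma 5 holds with strict inequality for some $\ell$. By continuity of $G_{6\ell}$ in $\eta$, it still holds slightly above $\bar\eta(2)$. Hence $\bar\eta(p)>\bar\eta(2)$. ∎

### E.2 Proof of Proposition 1(b)

Let $\phi(h)=\mathbb E|1-hS|^p$. This function is convex and unbounded, with $\phi(0)=1$ and $\phi'(0)=-p$. So $\phi<1$ on $(0,h_p)$ and $\phi>1$ beyond $h_p$.

Consider the chain $v_{t+1}=A_tv_t$ started from $v_0=\Lambda g$, so that $\mathbb E\|v_t\|^p\asymp Z_t$. Put
$$c_{t,k}=\mathbb E|v_{t,k}|^p,\qquad \phi_k=\phi(\eta\lambda_k),\qquad y_k=(\eta\lambda_k)^p.$$
By Lemma 1, given $S$ and $v_t$, the coordinate $v_{t+1,k}$ is Gaussian. Its mean is $(1-\eta\lambda_kS)v_{t,k}$ and its variance is $\eta^2\lambda_k^2(S/m)\sum_{i\ne k}v_{t,i}^2$. Jensen's inequality and the subadditivity of $x^{p/2}$ give
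$$\phi_kc_{t,k}\le c_{t+1,k}\le\phi_kc_{t,k}+y_k\sum_{i\ne k}c_{t,i}.$$
The left inequality at $k=1$ shows that $\bar\eta(p)\le h_p$.

Now fix $0<\eta<h_p$ and put $x_k=y_k/(1-\phi_k+y_k)$. If $\sum_kx_k\le1$, then
$$\phi_kx_k+y_k\sum_{i\ne k}x_i\le\phi_kx_k+y_k(1-x_k)=x_k.$$
Since $c_{0,k}\le Cx_k$, induction gives $c_{t,k}\le Cx_k$ for all $t$. As $\|v\|^p\le\sum_k|v_k|^p$, the sequence $Z_t$ is then bounded.

It remains to check that $\sum_kx_k\le1$ for large $b$. The term $x_1$ is less than $1$ and does not depend on $b$. Convexity gives $1-\phi_k\ge\lambda_k(1-\phi_1)$, so
$$\sum_{k\ge2}x_k\le\frac{\eta^p}{1-\phi_1}\sum_{k\ge2}k^{-b(p-1)}\to0\qquad(b\to\infty).$$
Hence $\bar\eta(p)\ge\eta$ for all large $b$. ∎
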